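# Understanding the Monotonicity Barrier in Q-Learning through the Lag–Noise Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning needs about $H^4/\varepsilon^2$ samples per state–action pair to solve a discounted Markov decision process (MDP) with effective horizon $H$ to accuracy $\varepsilon$. The minimax rate is $H^3/\varepsilon^2$. Many variants change how Bellman targets are aggregated, through target networks, ensembles, soft maxima, robust means or replay buffers. It has been unclear whether some rule of this kind can remove the extra factor of $H$. We show that no order-preserving rule can, as long as each transition is reused a bounded number of times. The rule may be nonlinear, discontinuous and time-varying, and it may remember every target. The proof extends the lag–noise trade-off of weight averaging from linear kernels to arbitrary monotone maps. It gives a lower bound of order $H^4/(\varepsilon^2\log(H^2/\varepsilon))$ on two-action MDPs of polynomial size, for every $\varepsilon$ up to a constant fraction of $H$. The bound is tight up to logarithms.

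## 1 Introduction

Consider an MDP with discount $\gamma$ and effective horizon $H=1/(1-\gamma)$. With a generative model, $\tilde\Theta(H^3/\varepsilon^2)$ samples per state–action pair are necessary and sufficient to estimate its optimal value (Azar et al., 2013). Q-learning with standard step sizes needs $\tilde\Theta(H^4/\varepsilon^2)$ (Li et al., 2024a). There are two established ways to recover the lost factor. Model-based methods store their transitions and use them repeatedly. Variance-reduced methods subtract one Bellman target from another (Sidford et al., 2018; Wainwright, 2019).

Q-learning does neither. It averages past targets $Y_i(s,a)=r(s,a)+\gamma V_i(s_i')$:

$$
Q_n(s,a)=\sum_{d\ge0}w_d\,Y_{n-d}(s,a),\qquad w_d\ge0,\quad \sum_d w_d=1, \tag{1}
$$

where the initial value counts as the oldest target. Step sizes, minibatches and target networks change the kernel $\boldsymbol w$. The loss of a factor $H$ is attributed to overestimation by the maximum over actions. Several remedies for overestimation go beyond Eq. (1), for example by taking a minimum over an ensemble or by softening the maximum. All these rules are *monotone*: raising a target never lowers an estimate. This leads to our question.

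> Can any monotone rule make Q-learning minimax optimal without extensive replay?

Our starting point is the analysis of weight averaging by Wang et al. (2026). They describe a kernel by its temporal lag $m(\boldsymbol w)=\sum_d d\,w_d$ and its noise $R(\boldsymbol w)=\sum_d w_d^2$, and they compute the Pareto frontier between the two. Under a lag budget, the best kernel is supported on a short recent window, and $R(\boldsymbol w)\ge1/\lceil3m(\boldsymbol w)+1\rceil$.

This suggests a heuristic for Q-learning with $T$ samples. Value must travel through about $H$ backups, so a typical backup can afford a lag of only $T/H$. If targets have variance of order $H$, each backup has noise of order $\sqrt{H\cdot H/T}$. Action gaps below this level cannot be resolved, and they add up:

$$
\text{error}\ \approx\ \underbrace{H}_{\text{backups}}\times\underbrace{\sqrt{H\cdot H/T}}_{\text{noise at lag }T/H}=\frac{H^2}{\sqrt T}. \tag{2}
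$$

Eq. (2) is not a proof, and a nonlinear rule appears able to evade it. Such a rule could use old targets to choose an action and recent targets to evaluate it. We show that monotonicity prevents this. Our contributions are as follows.

1. We prove a lag–noise inequality for monotone maps (Theorem 4.1). The gradient of the map takes the place of the kernel. Symmetry of second derivatives limits how much old targets can steer the weights on recent ones.

2. We answer the question negatively (Theorem 4.2). Every monotone method with bounded reuse needs $\tilde\Omega(H^4/\varepsilon^2)$ samples per pair on MDPs of polynomial size.

3. We verify that a monotone method attains this rate over the whole range of accuracies (Theorem 4.3). This determines the sample complexity of the class up to logarithms.

## 2 Related Work

**Sample complexity of Q-learning.** The closest work is Li et al. (2024a). They prove the $H^4$ upper bound for $\varepsilon\le1$. They also prove a matching lower bound for ordinary Q-learning with constant or rescaled linear step sizes, by computing the overestimation caused by tied actions. That calculation depends on the update rule, whereas our rules may be biased in either direction. Polyak–Ruppert averaged Q-learning is asymptotically efficient under regularity conditions such as a unique optimal policy (Li et al., 2023). This is consistent with our result, because our action gaps shrink with $\varepsilon$. The extra factor of $H$ also appears in recent guarantees for robust Q-learning (Jiao and Li, 2026).

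**Aggregating Bellman targets.** Thrun and Schwartz (1993) identified the overestimation problem. Proposed alternatives to the plain maximum include Double Q-learning (van Hasselt, 2010), averaged targets (Anschel et al., 2017), mellowmax (Asadi and Littman, 2017) and Maxmin ensembles (Lan et al., 2020). The synchronous tabular forms of the last three are monotone. We know of no published lower bound for the monotone class that exceeds the minimax rate.

**Weight averaging and proof tools.** We take from Wang et al. (2026) the division of a kernel's effect into lag and noise, and the use of a lag budget to isolate a recent window. Their analysis concerns fixed linear kernels and post-training quantization. Comparing two priors is the standard way to bound the estimation of absolute values (Lepski et al., 1999; Cai and Low, 2011). Our interpolation follows the pattern of Gaussian comparison proofs (Chatterjee, 2005), with Stein's integration by parts. We also use the coupling theorem of Strassen (1965).

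## 3 Preliminaries

**Notation.** An MDP has $S$ states, $A$ actions, deterministic rewards $r(s,a)\in[0,1]$ and transition kernel $P$. Its optimal values are $V^*$ and $Q^*$. For each pair $(s,a)$, a generative model provides successors $X_1(s,a),\dots,X_T(s,a)\sim P(\cdot\mid s,a)$. All these draws are independent. Vectors are ordered coordinatewise, and $[n]=\{1,\dots,n\}$. A tilde hides logarithms of $S$, $A$, $H$ and $1/\varepsilon$.

**Definition 3.1 (Monotone Method).** A monotone method with $T$ samples and $N$ backups consists of a surjective schedule $j:[N]\to[T]$ and measurable rules

$$
\Phi_n:[0,1]^A\times[0,H]^{A(n-1)}\to[0,H],\qquad n\in[N+1],
$$

each nondecreasing in every argument. At every state it computes

$$
\begin{aligned}
V_n(s)&=\Phi_n\bigl(r(s,\cdot),Y_1(s,\cdot),\dots,Y_{n-1}(s,\cdot)\bigr),\\
Y_n(s,a)&=r(s,a)+\gamma V_n\bigl(X_{j(n)}(s,a)\bigr),
\end{aligned}\tag{3}
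$$

and it outputs $\widehat V=V_{N+1}$.

The method has *reuse* $k$ if the schedule takes each value at most $k$ times. It has *buffer* $B$ if $j(n)>\max_{i\le n}j(i)-B$ for all $n$.

The schedule and rules may depend on $S,A,\gamma,\varepsilon$ and on a random seed that is shared by all states and independent of the samples. The numbers $T,N,k,B$ are deterministic.

A method without replay has $j(n)=n$, so $N=T$ and $k=B=1$. Table 1 gives examples.

**Table 1.** Common updates in synchronous tabular form, with constant initialization and step sizes in $[0,1]$.

| Method | Operation on the targets | Monotone |
|---|---|---|
| Q-learning, iterate averaging, minibatches, target networks | Maximum of convex averages | Yes |
| Maxmin ensembles | Maximum of minima of averages | Yes |
| Mellowmax | Log-mean-exp of averages | Yes |
| Robust aggregation | Median of means, or trimmed mean | Yes |
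| Clipped temporal differences | $Q+\alpha\operatorname{clip}(Y-Q)$ | Yes |
| Preset bonuses or penalties | Shift, then clip to $[0,H]$ | Yes |
| Double Q-learning | One table selects, another evaluates | No |
| Variance reduction | Difference of two targets | No |

**Definition 3.2 (Accuracy).** A method is $\varepsilon$-accurate if, for every MDP with the given $S,A,\gamma$ and every state $s$,

$$
\Pr\bigl(|\widehat V(s)-V^*(s)|\le\varepsilon\bigr)\ge3/4.
$$

This is weaker than accuracy in the supremum norm. Our lower bound therefore also covers monotone estimates of $Q^*$ in that norm, since the maximum over actions is monotone.

## 4 Lag–Noise Trade-off for Monotone Methods

We first prove the trade-off on a random tree (Section 4.1). We then transfer it to finite MDPs (Section 4.2) and show that the resulting rate is attained (Section 4.3). All proofs are in Appendix A.

### 4.1 Lag–noise decomposition of a monotone map

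Take a tree of depth $L$ in which each internal node $v$ has children $(v,j,a)$, for $j\in[T]$ and $a\in\{-1,+1\}$. A child represents the $j$th sampled successor of action $a$.

Set $U_v=0$ at the root. At the other internal nodes let $U_v$ be uniform on $[-1,1]$. Let the $\xi_{v,j,a}$ be standard normal, with all variables independent. The root has position zero, and

$$
z_{(v,j,a)}=z_v+a\delta U_v+\sigma\xi_{v,j,a}. \tag{4}
$$

Write $\boldsymbol z^\delta$ for the vector of leaf positions. When $\delta=0$, the actions are tied. When $\delta>0$, a controller who knows the $U_v$ can raise the expected final position by $\delta(L-1)/2$.

At each internal node fix a set $\mathcal J_v\subseteq[T]$ of size at most $q$. Call the edge to $(v,j,a)$ *recent* if $j\in\mathcal J_v$, and *stale* otherwise.

**Theorem 4.1 (Lag–Noise Inequality).** *Let $f$ be a nondecreasing function of the leaf positions that is $1$-Lipschitz in the supremum norm. Suppose it depends only on leaves whose paths from the root contain at most $b$ stale edges. Then, for $\delta,\sigma>0$,*

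$$
\mathbb Ef(\boldsymbol z^\delta)-\mathbb Ef(\boldsymbol z^0)\le
\underbrace{\delta b}_{\text{lag}}+\underbrace{\frac{\delta^2L}{2\sigma}\sqrt{q\log(4T)}}_{\text{noise}}. \tag{5}
$$

The gradient of $f$ is a data-dependent averaging kernel on the leaves. A stale edge can capture an action gap in full, but each path has only $b$ of them. A recent edge captures only a second-order part of the gap, even when its weight depends on all the old samples.

### 4.2 The barrier on finite MDPs

To apply Theorem 4.1, cut the backups into $b$ consecutive blocks and call a transition recent if it is used in the current block. Each stale edge then moves to an earlier block. This supplies the lag budget.

The tree has exponentially many nodes, and the minimax rate in the supremum norm contains a factor $\log S$. The tree alone would therefore give no separation. We use monotonicity again to bound the method's behavior on the tree, from above and below, by its behavior on two small MDPs.

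**Theorem 4.2 (Monotonicity Barrier).** *There are universal constants $c,C>0$ with the following property. Let $H\ge30$, $0<\varepsilon\le H/400$, $A=2$ and $S\ge(H^2/\varepsilon)^{Ck}$. Every $\varepsilon$-accurate monotone method with reuse $k$ and buffer $B$ satisfies*

$$
\min\{N,\ T+HB\}\ \ge\ \frac{c\,H^4}{\varepsilon^2\log(H^2/\varepsilon)}. \tag{6}
$$

Since $N\le kT$, constant reuse forces $T=\tilde\Omega(H^4/\varepsilon^2)$ on MDPs of polynomial size. The bound on $T+HB$ adds that, for the stated values of $S$, reuse cannot lower this rate until the buffer holds $\tilde\Omega(H^3/\varepsilon^2)$ transitions per pair.

### 4.3 The barrier is attained

Phased Q-learning (Kearns and Singh, 1999) runs value iteration with a fresh batch of samples in each phase. A total-variance argument in the style of Azar et al. (2013) shows that it matches Eq. (6). We include the proof to cover $\varepsilon>1$.

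**Theorem 4.3 (Matching Rate).** *Let $0<\varepsilon\le H$ and $J=\lceil H\log(3H/\varepsilon)\rceil$. There is a monotone method with $k=B=1$ and*

$$
T=N=J\left\lceil81H^3\varepsilon^{-2}\log(8SAJ)\right\rceil
$$

*such that $\|\widehat V-V^*\|_\infty\le\varepsilon$ with probability at least $3/4$.*

Both monotonicity and a restriction on replay are needed for the separation. For $\varepsilon\le1$, variance-reduced Q-learning uses $\tilde O(H^3/\varepsilon^2)$ samples with $k=2$ and $B=1$, but it gives some targets negative weight (Wainwright, 2019). Value iteration on the empirical model is monotone and also attains the minimax rate, but it uses every transition $\tilde\Theta(H)$ times (Azar et al., 2013; Li et al., 2024b).

## 5 Conclusion

The extra factor of $H$ in Q-learning is shared by all monotone methods with bounded reuse. Long chains of backups force most of the weight onto recent targets, and these are too noisy to resolve small action gaps. Within the update form (3), reaching the minimax rate requires either a non-monotone operation, such as subtraction, or reuse that grows with the horizon.

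# Appendix

## A Theoretical Proofs

### A.1 The lag–noise inequality

**Proof of Theorem 4.1.** Convolution with a smooth, compactly supported probability density preserves the hypotheses and approximates $f$ uniformly. We may therefore assume that $f$ is smooth, with bounded first and second derivatives.

For a leaf $u$, put $\pi_u=\partial f/\partial z_u$. Monotonicity gives $\pi_u\ge0$, and the Lipschitz condition gives $\sum_u\pi_u\le1$. Let $\pi(v)$ be the sum of $\pi_u$ over the leaves descending from $v$.

View $f$ as a function of the edge increments $e_{v,j,a}=a\delta U_v+\sigma\xi_{v,j,a}$. Its derivative in $e_{v,j,a}$ is $\pi((v,j,a))$. Define the commuting operators

$$
D_v^{\rm rec}=\sum_{j\in\mathcal J_v}\sum_a a\,\frac{\partial}{\partial e_{v,j,a}},\qquad
D_v^{\rm st}=\sum_{j\notin\mathcal J_v}\sum_a a\,\frac{\partial}{\partial e_{v,j,a}},\qquad
D_v=D_v^{\rm rec}+D_v^{\rm st}.
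$$

Note that $|D_vf|\le\pi(v)$. With $g(\delta)=\mathbb Ef(\boldsymbol z^\delta)$,

$$
g'(\delta)=\sum_v\mathbb E[U_vD_v^{\rm st}f]+\sum_v\mathbb E[U_vD_v^{\rm rec}f]. \tag{7}
$$

Here and below, sums over $v$ run over internal nodes other than the root.

*Lag term.* Since $|U_v|\le1$, the first sum is at most

$$
\mathbb E\sum_u\pi_u\cdot\#\{\text{stale edges on the path to }u\}\le b.
$$

*Noise term.* For $U$ uniform on $[-1,1]$, integration by parts gives $\mathbb E[Uh(U)]=\mathbb E[\tfrac12(1-U^2)h'(U)]$. Put $\zeta_v=\sum_{j\in\mathcal J_v}\sum_a a\,\xi_{v,j,a}$. Then

$$
\begin{aligned}
\mathbb E[U_vD_v^{\rm rec}f]
&=\delta\,\mathbb E\bigl[\tfrac12(1-U_v^2)\,D_vD_v^{\rm rec}f\bigr]\\
&=\delta\,\mathbb E\bigl[\tfrac12(1-U_v^2)\,D_v^{\rm rec}D_vf\bigr]\\
&=\frac\delta\sigma\,\mathbb E\bigl[\tfrac12(1-U_v^2)\,\zeta_v\,D_vf\bigr]
\ \le\ \frac{\delta}{2\sigma}\,\mathbb E\bigl[|\zeta_v|\,\pi(v)\bigr].
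\end{aligned}
$$

The third equality is Gaussian integration by parts in the recent increments only.

Write $v\prec u$ when $v$ is an ancestor of $u$. Then

$$
\sum_v|\zeta_v|\pi(v)=\sum_u\pi_u\sum_{v\prec u}|\zeta_v|\le\max_u\sum_{v\prec u}|\zeta_v|.
$$

The $\zeta_v$ are independent centered Gaussians with variance at most $2q$. Enumerating leaves and signs writes the right side as a maximum of at most $(4T)^L$ centered Gaussians, each with variance at most $2qL$. Its expectation is at most $2L\sqrt{q\log(4T)}$.

Eq. (7) now gives $g'(\delta)\le b+(\delta L/\sigma)\sqrt{q\log(4T)}$. Integrating from zero proves Eq. (5). ∎

### A.2 Running a method on the tree

Sections A.2–A.5 assume the hypotheses of Theorem 4.2 and label the actions $\pm1$. We may assume $T\le H^4/\varepsilon^2$, since otherwise Eq. (6) follows from $N\ge T$. Set

$$
L=\lfloor H\rfloor,\quad \sigma=L^{-1/2},\quad \mu=\frac{100\varepsilon}{H}\le\frac14,\quad
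\delta=\frac{2\mu}{L-1},\quad \theta=\frac1{\lceil6H/\varepsilon\rceil},\quad \eta=\frac\theta L.
$$

Fix the seed. The *stream* of a state is $(V_1(s),\dots,V_{N+1}(s))$. Suppose both actions of a state have reward $\rho$, and its sampled successors have streams $\boldsymbol y=(y^{j,a})_{j,a}$. By Eq. (3), its own stream is $F_\rho(\boldsymbol y)$, where

$$
F_\rho(\boldsymbol y)_n=\Phi_n\Bigl((\rho,\rho),\ \bigl(\rho+\gamma y_i^{j(i),a}\bigr)_{i<n,\ a=\pm1}\Bigr).
$$

Let $\top$ and $\bot$ be absorbing states with rewards $1$ and $0$. Their streams $y^\top$ and $y^\bot$ are deterministic, and induction on $n$ gives $y^\bot\le y^\top$. They satisfy $y^\top=F_1(y^\top,\dots,y^\top)$ and $y^\bot=F_0(y^\bot,\dots,y^\bot)$. By monotonicity, every $F_\rho$ with $\rho\in[0,1]$ maps streams between $y^\bot$ and $y^\top$ to another such stream. All streams below lie in this interval.

**Definition A.1 (Tree Process).** Given a drift parameter $d\in\{0,\delta\}$ and an offset $x$, use the positions in Eq. (4) with drift parameter $d$, all shifted by $x$. Independently mark each non-root node $\top$ with probability $\eta$, mark it $\bot$ with probability $\eta$, and otherwise leave it unmarked. Assign streams as follows.

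- A marked node has the stream of its mark.
- An unmarked leaf has stream $y^\top$ if its position is nonnegative, and $y^\bot$ otherwise.
- An unmarked internal node applies $F_\theta$ to the streams of its children.

Let $O(d,x)$ be the last coordinate of the root's stream.

For a fixed seed and fixed marks, $O(d,x)=\Psi(\boldsymbol z^d+x\boldsymbol 1)$ for a nondecreasing function $\Psi$ that does not depend on $d$ or $x$.

**Lemma A.1 (Lag Budget).** *Suppose $[N]$ is cut into at most $b$ consecutive blocks, each using at most $q$ distinct transition indices. There are sets $\mathcal J_v$ of size at most $q$ such that $\Psi$ depends only on leaves whose paths have at most $b$ stale edges. If $N<L$, then $\Psi$ is constant.*

**Proof.** Give the root the label $N+1$. If $v$ has label $n$, give its child $(v,j,a)$ the label $\max\{i<n:j(i)=j\}$, with $\max\emptyset=0$. Call a node *live* if its label is positive.

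The coordinates of a node's stream up to its label depend only on the coordinates of its children's streams up to their labels. Hence $\Psi$ depends only on live leaves. Labels strictly decrease along the path to a live leaf, so there are no live leaves if $N<L$.

Count $N+1$ as belonging to the last block. For live $v$, let $\mathcal J_v$ be the set of transition indices used in the block containing its label. For other nodes take $\mathcal J_v=\emptyset$. A stale edge between live nodes leads to a label in a strictly earlier block. This happens at most $b-1$ times on a path. ∎

### A.3 Two finite MDPs

Let $\mathcal G$ consist of $\pm\infty$ and the multiples of $\eta$ in $[-1-1/\theta,\ 1+1/\theta]$. Both endpoints are such multiples. Put

$$
\Gamma=(1+H/\theta)^k,\qquad K=\left\lceil\eta^{-2}\bigl(\Gamma+\log(24LT|\mathcal G|^2)\bigr)\right\rceil.
$$

The MDPs $\mathcal M^+$ and $\mathcal M^-$ have the absorbing states $\top,\bot$ and the states $(\ell,p,i)$. Here $\ell\in[L]$ is a height, $p=(p_{+1},p_{-1})\in\mathcal G^2$ gives a *center* for each action, and $i\in[K]$ is a copy index. The two MDPs differ as follows.

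| | Drift $d$ | Rounding to $\mathcal G$ | Jump state | Reward at $(\ell,p,i)$ |
|---|---|---|---|---|
| $\mathcal M^+$ | $0$ | Up | $\top$ | $2\theta$ |
| $\mathcal M^-$ | $\delta$ | Down | $\bot$ | $0$ |

From $(\ell,p,i)$, action $a$ leads to the jump state with probability $2\eta$. Otherwise, draw $z=p_a+\sigma\xi$ with $\xi$ standard normal.

- If $\ell=1$, move to $\top$ when $z\ge0$ and to $\bot$ when $z<0$.
- If $\ell>1$, draw $U$ uniformly from $[-1,1]$ and $i'$ uniformly from $[K]$. Move to $(\ell-1,p',i')$, where $p'$ is the coordinatewise rounding of $(z+dU,\ z-dU)$.

Each of $L$, $1/\theta$, $1/\eta$ and $H/\theta$ is at most $7H^2/\varepsilon$, and $T\le(H^2/\varepsilon)^2$. The number of states, $2+L|\mathcal G|^2K$, is therefore at most $(H^2/\varepsilon)^{Ck}$ for a universal $C$. Add unreachable absorbing states to obtain exactly $S$ states. Neither MDP depends on the seed.

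Let $s_x^\pm$ be the state $(L,p,1)$ of $\mathcal M^\pm$ in which $p$ is the rounding of $(x,x)$.

**Lemma A.2 (Separated Values).** *There is a number $\tau$ such that, for all $x\in[0,\mu/2]$,*

$$
V^*_{\mathcal M^+}(s_x^+)<\tau-\varepsilon,\qquad V^*_{\mathcal M^-}(s_x^-)>\tau+\varepsilon.
$$

**Proof.** Let $G$ be the standard normal distribution function and put $\kappa=\gamma^LH$. Since $H\ge30$, we have $H/3\le\kappa\le H$.

Generate a trajectory from independent variables $\xi_1,\dots,\xi_L$, $U_1,\dots,U_{L-1}$ and jump coins. A jump occurs with probability at most $2\eta L=2\theta$. Kolmogorov's inequality shows that, except with probability $\theta^2$,

$$
\max_{t\le L}|\sigma(\xi_1+\dots+\xi_t)|\le1/\theta.
$$

Also $x+\delta(L-1)+L\eta\le1/8+1/2+\theta\le1$. On this event, every center encountered therefore lies in the finite range of the grid. The $L$ roundings change the final position by at most $L\eta=\theta$.

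In $\mathcal M^+$, the two actions are identical at every state reachable from $s_x^+$. Rewards before absorption total at most $2\theta L$. Since $\sigma\sum_t\xi_t$ is standard normal,

$$
V^*_{\mathcal M^+}(s_x^+)\le2\theta L+H(2\theta+\theta^2)+\kappa G(x+\theta)\le\kappa G(x)+\varepsilon.
$$

In $\mathcal M^-$, use the policy that selects the larger center. Its accumulated drift is $Z=\delta\sum_{t<L}|U_t|$, which lies in $[0,1/2]$ and has mean $\mu$. Thus

$$
V^*_{\mathcal M^-}(s_x^-)\ge\kappa\bigl(\mathbb EG(x+Z-\theta)-2\theta-\theta^2\bigr)\ge\kappa\,\mathbb EG(Z)-\varepsilon.
$$

We have $G'\le0.4$ everywhere and $G'\ge0.35$ on $[0,1/2]$. Hence $G(x)\le\frac12+0.2\mu$ and $\mathbb EG(Z)\ge\frac12+0.35\mu$. Take $\tau=\kappa(\frac12+0.275\mu)$. Both claims follow from $0.075\kappa\mu\ge2.5\varepsilon$. ∎

### A.4 Comparing the tree with the finite MDPs

For laws on a partially ordered space, write $\nu\preceq\lambda$ if $\nu(\mathcal U)\le\lambda(\mathcal U)$ for every measurable upward-closed set $\mathcal U$. An ordered coupling implies this relation. On a finite partially ordered set, the relation also implies that an ordered coupling exists (Strassen, 1965).

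**Lemma A.3 (Monotone Comparison).** *For every fixed seed and all real $x,\tau$,*

$$
\begin{aligned}
\Pr\bigl(O(0,x)\ge\tau\bigr)&\le\Pr_{\mathcal M^+}\bigl(\widehat V(s_x^+)\ge\tau\bigr)+\tfrac1{12},\\
\Pr\bigl(O(\delta,x)\ge\tau\bigr)&\ge\Pr_{\mathcal M^-}\bigl(\widehat V(s_x^-)\ge\tau\bigr)-\tfrac1{12}.
\end{aligned}
$$

**Proof.** Fix one of the two MDPs and the tree process with the same drift $d$.

*Stream laws.* An internal tree node $v$ at position $z$ has centers $(z+dU_v,\ z-dU_v)$. Let $\nu_{\ell,p}$ be the stream law of an unmarked node of height $\ell$ with centers $p$. We allow infinite centers, which give infinite positions to the corresponding descendants. Raising $p$ raises all leaf positions, so $\nu_{\ell,p}$ is stochastically nondecreasing in $p$.

In the MDP, condition on the samples at all heights below $\ell$. The streams of the $K$ states $(\ell,p,i)$ are then independent and identically distributed. Call their conditional law $\lambda_{\ell,p}$.

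*Concentration.* Transition $j$ reads only the coordinates $n$ of a stream for which $j(n)=j$. Define the monotone map

$$
\operatorname{cell}_j(y)=\bigl(\lfloor y_n/\theta\rfloor\bigr)_{n:\,j(n)=j}.
$$

Let $\mathcal C_j$ be the set of integer vectors between $\operatorname{cell}_j(y^\bot)$ and $\operatorname{cell}_j(y^\top)$. It has at most $\Gamma$ elements.

Let $\mathcal E_\ell$ be the following event. For every $p$, $j$ and $\mathcal U\subseteq\mathcal C_j$, the fraction of copies $(\ell,p,i)$ whose cell lies in $\mathcal U$ is within $\eta$ of the corresponding probability under $\lambda_{\ell,p}$. Hoeffding's inequality and a union bound give

$$
\Pr\Bigl(\bigcup_\ell\mathcal E_\ell^c\Bigr)\le2LT|\mathcal G|^2\,2^\Gamma e^{-2K\eta^2}\le\tfrac1{12}. \tag{8}
$$

*Induction for $\mathcal M^+$.* We claim that $\nu_{\ell,p}\preceq\lambda_{\ell,p}$ for all $p\in\mathcal G^2$ on the event $\mathcal E_1\cap\dots\cap\mathcal E_{\ell-1}$.

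Condition on the lower heights, and fix $p$, $j$ and $a$. Let $\alpha$ be the law of $\operatorname{cell}_j$ for the corresponding tree child, given that it is unmarked. Let $\alpha'$ be its law for the MDP successor, given that no jump occurs. For every upward-closed $\mathcal U\subseteq\mathcal C_j$,

$$
\alpha'(\mathcal U)\ge\alpha(\mathcal U)-\eta. \tag{9}
$$

For $\ell=1$ this holds because $\alpha=\alpha'$. For $\ell>1$, use the same $\xi$ and $U$ in both models. The tree child has some centers $\tilde p$, and the MDP successor has rounded centers $p'\ge\tilde p$. By induction,

$$
\nu_{\ell-1,\tilde p}\preceq\nu_{\ell-1,p'}\preceq\lambda_{\ell-1,p'}.
$$

On $\mathcal E_{\ell-1}$, replacing a draw from the last law by a uniformly chosen copy changes the probability of $\mathcal U$ by at most $\eta$. Averaging over $\xi$ and $U$ proves Eq. (9).

Now include marks and jumps. A nonempty proper upward-closed subset $\mathcal U$ of $\mathcal C_j$ contains the top cell and excludes the bottom cell. Its probabilities in the two models satisfy

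$$
\underbrace{(1-2\eta)\alpha'(\mathcal U)+2\eta}_{\text{MDP}}\ \ge\ \underbrace{(1-2\eta)\alpha(\mathcal U)+\eta}_{\text{tree}}.
$$

By Strassen's theorem, the cells can be coupled so that the MDP cell dominates the tree cell. Draw the tree stream $y$ and the MDP stream $y'$ conditionally on their cells. Whenever $j(n)=j$, we have $y'_n\ge y_n-\theta$, and hence

$$
2\theta+\gamma y'_n\ \ge\ \theta+\gamma y_n.
$$

The $2T$ successors are conditionally independent in each model, so we may take the product of these couplings. Every argument of every rule is then at least as large in the MDP as in the tree. Monotonicity proves the claim.

*Induction for $\mathcal M^-$.* Here the claim is $\lambda_{\ell,p}\preceq\nu_{\ell,p}$. Rounding down gives $\alpha'(\mathcal U)\le\alpha(\mathcal U)+\eta$ by the same argument. Jumps now go to $\bot$, so the probabilities of a nonempty proper upward-closed set satisfy

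$$
(1-2\eta)\alpha'(\mathcal U)\le(1-2\eta)\alpha(\mathcal U)+\eta.
$$

The resulting coupling gives $\gamma y'_n\le\theta+\gamma y_n$ on all coordinates that are read. Monotonicity again proves the claim.

Finally, apply the two claims at height $L$. The tree root has centers $(x,x)$, which lie below those of $s_x^+$ and above those of $s_x^-$. Averaging over the lower heights and using Eq. (8) proves the lemma. ∎

### A.5 The lower bound

**Proof of Theorem 4.2.** Take $\tau$ from Lemma A.2 and let $x\in[0,\mu/2]$. By accuracy, the event $\widehat V\ge\tau$ has probability at most $1/4$ at $s_x^+$ and at least $3/4$ at $s_x^-$. Averaging Lemma A.3 over the seed gives

$$
\Pr\bigl(O(\delta,x)\ge\tau\bigr)-\Pr\bigl(O(0,x)\ge\tau\bigr)\ge\tfrac13. \tag{10}
$$

In particular, $N\ge L$ by Lemma A.1.

Put $b=\lfloor H/30\rfloor$, so that $H/60\le b\le(L-1)/24$. There are two ways to cut the schedule into at most $b$ consecutive blocks.

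- Blocks of nearly equal length use at most $\lceil N/b\rceil\le120N/H$ transition indices each. The inequality uses $N\ge b$.
- Alternatively, divide $[T]$ into intervals of length at most $\lceil T/b\rceil$, and group the backups by the interval containing $\max_{i\le n}j(i)$. Each block uses at most $\lceil T/b\rceil+B-1\le60T/H+B$ indices.

Lemma A.1 therefore applies with

$$
q=\frac{120}{H}\min\{N,\ T+HB\}. \tag{11}
$$

For a fixed seed and fixed marks, define

$$
f(\boldsymbol z)=\int_0^{\mu/2}\mathbf 1\{\Psi(\boldsymbol z+x\boldsymbol 1)\ge\tau\}\,dx.
$$

This function is nondecreasing and depends only on the leaves on which $\Psi$ depends. If $\|\boldsymbol z'-\boldsymbol z\|_\infty\le t$, then

$$
f(\boldsymbol z')\le f(\boldsymbol z+t\boldsymbol 1)\le f(\boldsymbol z)+t,
$$

because adding $t\boldsymbol 1$ only translates the interval of integration. Thus $f$ is $1$-Lipschitz, even if the rules are discontinuous.

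Apply Theorem 4.1, average over the seed and marks, and integrate Eq. (10) over $x$. This gives

$$
\frac{\delta(L-1)}{12}=\frac\mu6\le\delta b+\frac{\delta^2L^{3/2}}2\sqrt{q\log(4T)}.
$$

Using $b\le(L-1)/24$, $\delta=2\mu/(L-1)$ and $L-1\ge0.8H$, we obtain

$$
\sqrt{q\log(4T)}\ \ge\ \frac{(L-1)^2}{24\mu L^{3/2}}\ \ge\ \frac{H^{3/2}}{3750\,\varepsilon}.
$$

Since $\log(4T)\le3\log(H^2/\varepsilon)$, substituting Eq. (11) proves Eq. (6). ∎

### A.6 The upper bound

**Proof of Theorem 4.3.** Put $\iota=\log(8SAJ)$, $m=\lceil81H^3\iota/\varepsilon^2\rceil$ and $\lambda=\varepsilon/(9H^2)\le1/(2H)$. Start from $W_0=0$. For $0\le i<J$, let $\widehat P_i$ average $m$ fresh transitions per pair, and set

$$
W_{i+1}(s)=\max_a\bigl\{r(s,a)+\gamma\widehat P_iW_i(s,a)\bigr\}.
$$

This is a monotone method with $k=B=1$, and its values lie in $[0,H]$.

For a given $i,s,a$, write $e=\gamma(\widehat P_i-P)W_i(s,a)$, and let $v$ be the variance of $W_i$ under $P(\cdot\mid s,a)$. Apply Bernstein's inequality conditionally on $W_i$ and take a union bound. With probability at least $3/4$, for all $i,s,a$,

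$$
|e|\le\gamma\sqrt{2v\iota/m}+H\iota/m.
$$

By the arithmetic–geometric mean inequality, this implies

$$
2|e|\le\gamma\lambda v+\frac{3\iota}{\lambda m}. \tag{12}
$$

Put $u=PW_i(s,a)$ and $y=r(s,a)+\gamma u+e$. Both lie in $[0,H]$, and $y-u\le1+|e|$. Hence

$$
y^2\le u^2+2H(1+|e|)\le\gamma u^2+3H+2H|e|.
$$

Define $\varphi_i^\pm=\pm(W_i-V^*)+\lambda W_i^2$. We have $y-Q^*(s,a)=\gamma P(W_i-V^*)(s,a)+e$ and $P(W_i^2)(s,a)=u^2+v$. Together with Eq. (12), these identities give

$$
\pm\bigl(y-Q^*(s,a)\bigr)+\lambda y^2\le\gamma P\varphi_i^\pm(s,a)+\beta,\qquad
\beta=3\lambda H+\frac{3\iota}{\lambda m}.
$$

For the plus sign, choose the greedy action and use $Q^*(s,a)\le V^*(s)$. For the minus sign, choose an optimal action and use $W_{i+1}(s)\ge y$, noting that $t\mapsto-t+\lambda t^2$ is nonincreasing on $[0,H]$. In both cases,

$$
\max_s\varphi_{i+1}^\pm(s)\le\gamma\max_s\varphi_i^\pm(s)+\beta.
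$$

Since $\varphi_0^\pm\le H$,

$$
\|W_J-V^*\|_\infty\le\gamma^JH+3\lambda H^2+\frac{3H\iota}{\lambda m}\le\varepsilon. \qquad ∎
$$

## B Key Assumptions and Limitation

**Assumptions.** Definition 3.1 requires synchronous sampling, a schedule chosen independently of the samples, and a common rule at all states. A rule sees a successor only through its Bellman targets. The theorem does not cover adaptive sampling, rules that use state identities, or independent random seeds at different states. The range $[0,H]$ is used in the lower bound only to count cells in Lemma A.3, so another bounded range would change only the required number of states.

**Limitation.** The upper and lower bounds differ by logarithmic factors. The hard MDPs have size exponential in the reuse $k$, so we do not determine the trade-off between samples and reuse on polynomial-size MDPs when $k$ grows. The result concerns value estimation, and it makes no claim about non-monotone methods such as Double Q-learning.
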